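# A SHORT PROOF OF STRONG CONVERGENCE OF A HYBRID GRADIENT PROJECTION METHOD IN SMOOTH 2-UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thanh, An and Gam studied a hybrid gradient projection method for a pseudomonotone, Lipschitz continuous variational inequality coupled with the fixed point problem of a relatively weak nonexpansive mapping. They proved strong convergence in 2-uniformly convex, uniformly smooth Banach spaces, assuming that a common solution exists and that the step sizes stay in a compact subset of an explicit open interval. We give a short proof of their theorem. It uses one elementary lemma, proved here, and replaces the boundedness arguments and the chain of limits for the auxiliary sequences by a single factored inequality. It does not need to know in advance that the solution set is closed or convex, and it requires only smoothness in place of uniform smoothness.

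**Keywords:** Hybrid gradient projection method, shrinking projection, pseudomonotone mapping, relatively weak nonexpansive mapping.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Banach space $E$, and $\langle x,f\rangle$ is the value of $f\in E^*$ at $x\in E$. Given $F:C\to E^*$, we write $VI(C,F)$ for the set of points $p\in C$ that solve the variational inequality

$$\langle u-p,Fp\rangle\ge 0\quad\forall u\in C. \tag{1.1}$$

The mapping $F$ is *$L$-Lipschitz continuous*, where $L>0$, if $\|Fx-Fy\|\le L\|x-y\|$ on $C$. It is *pseudomonotone* if, for $x,y\in C$,

$$\langle x-y,Fy\rangle\ge0\ \Longrightarrow\ \langle x-y,Fx\rangle\ge0 .$$

A mapping $S:C\to C$ with fixed point set $Fix(S)$ is *relatively weak nonexpansive* [1] if it has the following two properties, where $\phi$ is the functional recalled in Section 2.

(S1) $\phi(u,Sx)\le\phi(u,x)$ for all $u\in Fix(S)$ and $x\in C$.

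(S2) If $v_n\in C$, $v_n\to p$ and $v_n-Sv_n\to0$ in norm, then $p\in Fix(S)$.

In 2008, Takahashi, Takeuchi and Kubota [2] approximated fixed points in Hilbert spaces by projecting the starting point onto a decreasing sequence of convex sets. In the same year, Su and Qin [3] used nested sets to obtain iterates that form a Cauchy sequence. Kimura and Takahashi [4] simplified the analysis in Banach spaces by means of a convergence theorem for projections onto Mosco convergent sets. Bauschke, Chen and Wang gave direct Cauchy sequence proofs in Hilbert spaces [5] and for Bregman distances in finite dimensions [6].

In 2015, Nakajo [7] treated (1.1) together with a fixed point problem, for monotone and Lipschitz continuous $F$. In 2025, Thanh, An and Gam [8, Theorem 3.1] proved strong convergence of a version of his method with nested sets, for pseudomonotone $F$. This is Algorithm 3.1 below. The inequality defining its sets contains a term in $Fx_n-Fy_n$ that has no fixed sign and is absent from the fixed point schemes above. To control this term, the proof in [8] first shows that $\{x_n\}$, $\{Fx_n\}$ and $\{y_n\}$ are bounded. It then shows in turn that

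$$x_{n+1}-x_n,\quad x_n-y_n,\quad x_{n+1}-z_n,\quad z_n-y_n,\quad Jx_n-Jy_n$$

tend to zero. Six preliminary lemmas, five of them quoted, precede that proof.

In this paper the sign-indefinite term is absorbed by one factorization, inequality (3.5), which gives the convergence of $\{y_n\}$ and $\{z_n\}$ at once and with no prior bound on either. We do not use Mosco convergence, Minty's lemma, the convexity of $Fix(S)$ or uniform smoothness.

The other ingredients are known. Lemma 2.1 is a form of the three-point inequality of Chen and Teboulle [9], and its case $g=0$ is in Alber [10]. The Cauchy argument is the one in [3, 5, 6, 8]. The idea of inserting the limit point into the inequalities that define the sets appears in [4] and [6, Lemma 3.5]. The identification of the limit by its minimality appears in [6, Theorem 3.6].

## 2. Preliminaries

We first recall the objects that occur in the statement of the theorem. Let $E$ be smooth and 2-uniformly convex. Then $E$ is reflexive and strictly convex, and the duality mapping, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection $J:E\to E^*$. As in every smooth space, $J$ is norm-to-weak\* continuous (see [11] for these textbook facts). Hence the functional

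$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$

is continuous on $E\times E$. Note that $\phi(x,x)=0$.

As in [7, 8], the *2-uniform convexity constant* is a number $c_1>0$ such that

$$c_1\|x-y\|^2\le\phi(x,y)\quad\forall x,y\in E. \tag{2.1}$$

Since $c_1$ enters the step size condition, (2.1) is part of the hypotheses of the theorem.

For $K\subset E$ and $x\in E$, the *generalized projection* $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$, whenever there is one. It exists if $K$ is nonempty, closed and convex, because $E$ is reflexive and $\phi(\cdot,x)$ is continuous, strictly convex and coercive.

The following lemma serves for both projections in the algorithm.

**Lemma 2.1.** *Let $K\subset E$ be nonempty, closed and convex, let $x\in E$ and $g\in E^*$, and put $y=\Pi_KJ^{-1}(Jx-g)$. Then*

$$\phi(u,y)\le\phi(u,x)-\phi(y,x)-2\langle y-u,g\rangle\quad\forall u\in K .$$

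**Proof.** The function $f(v)=\phi(v,x)+2\langle v,g\rangle$ differs from $\phi(v,J^{-1}(Jx-g))$ by a constant, so $y$ minimizes $f$ on $K$. Expanding $\phi$ gives

$$f(w)-f(v)=\phi(w,v)+2\langle w-v,\,Jv-Jx+g\rangle. \tag{2.2}$$

Take $w=y$ and $v=y+t(u-y)\in K$, where $0<t\le1$. The left side is nonpositive and $\phi\ge0$, so $\langle u-y,Jv-Jx+g\rangle\ge0$. Letting $t\to0$ gives $\langle u-y,Jy-Jx+g\rangle\ge0$. Now (2.2) with $w=u$ and $v=y$ yields $f(u)-f(y)\ge\phi(u,y)$, which is the claim. ∎

## 3. Main results

The assumptions are those of [8], except that (A1) asks only for smoothness.

(A1) $E$ is a smooth, 2-uniformly convex Banach space with constant $c_1$, and $C\subset E$ is nonempty, closed and convex.

(A2) $F:C\to E^*$ is pseudomonotone and $L$-Lipschitz continuous.

(A3) $S:C\to C$ is relatively weak nonexpansive.

(A4) $\Omega:=VI(C,F)\cap Fix(S)$ is nonempty.

**Algorithm 3.1** ([8]). Choose $x_0\in C$ and step sizes with $0<\inf_n\lambda_n\le\sup_n\lambda_n<\dfrac{c_1}{2L}$. Put $C_0=C$ and, for $n\ge0$,

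$$\begin{cases}
y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nFx_n),\\
z_n=Sy_n,\\
C_{n+1}=\{u\in C_n:\ u\text{ satisfies (3.1)}\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}$$

where (3.1) is the inequality

$$\phi(u,z_n)\le\phi(u,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-u,Fx_n-Fy_n\rangle. \tag{3.1}$$

**Theorem 3.1.** *Under (A1)–(A4), Algorithm 3.1 is well defined, $\Pi_\Omega x_0$ exists, and $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $\Pi_\Omega x_0$.*

**Proof.** *First, each $C_n$ is closed and convex and contains $\Omega$.* This holds for $C_0$. If it holds for $C_n$, then $x_n=\Pi_{C_n}x_0$, $y_n$ and $z_n$ are defined, and Lemma 2.1 gives

$$\phi(u,y_n)\le\phi(u,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-u,Fx_n\rangle\quad\forall u\in C. \tag{3.2}$$

For $u\in\Omega$, property (S1) and pseudomonotonicity give

$$\phi(u,z_n)-\phi(u,y_n)\le0\le2\lambda_n\langle y_n-u,Fy_n\rangle. \tag{3.3}$$

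The sum of (3.2) and (3.3) is (3.1), so $\Omega\subset C_{n+1}$. The terms $\|u\|^2$ cancel in (3.1), leaving a continuous affine inequality in $u$. Thus $C_{n+1}$ is closed and convex.

*Next, $\{x_n\}$ converges.* By (2.1) and Lemma 2.1 with $g=0$,

$$c_1\|u-x_n\|^2\le\phi(u,x_n)\le\phi(u,x_0)-\phi(x_n,x_0)\quad\forall u\in C_n. \tag{3.4}$$

Taking $u\in\Omega$ shows that $\{\phi(x_n,x_0)\}$ is bounded above. Taking $u=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. Its limit $p$ lies in every $C_n$, since these sets are closed and decreasing.

*Next, $y_n\to p$ and $z_n\to p$.* Put

$$\theta=\frac{2L}{c_1}\sup_n\lambda_n<1,\qquad a_n=\|x_n-y_n\|,\qquad \delta_n=\sqrt{\phi(p,x_n)/c_1}.$$

Then $\delta_n\to0$ by continuity of $\phi$, and $\|y_n-p\|\le a_n+\delta_n$ by (2.1). Since $p\in C_{n+1}$, we may put $u=p$ in (3.1). Dividing by $c_1$ and using (2.1) and the Lipschitz condition, we get

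$$\|p-z_n\|^2\le\delta_n^2-a_n^2+\theta a_n(a_n+\delta_n)=(\delta_n+a_n)\bigl(\delta_n-(1-\theta)a_n\bigr). \tag{3.5}$$

The product cannot be negative, so $(1-\theta)a_n\le\delta_n$. Hence $a_n\to0$, which means $y_n\to p$, and then (3.5) gives $z_n\to p$.

*Finally, $p=\Pi_\Omega x_0$.* Since $y_n\to p$ and $Sy_n\to p$, property (S2) gives $p\in Fix(S)$. For $u\in C$, inequality (3.2), the continuity of $F$ and $\phi$, and $\inf_n\lambda_n>0$ give

$$\langle p-u,Fp\rangle=\lim_{n\to\infty}\langle y_n-u,Fx_n\rangle\le\lim_{n\to\infty}\frac{\phi(u,x_n)-\phi(u,y_n)}{2\lambda_n}=0 .$$

Thus $p\in\Omega$. Letting $n\to\infty$ in (3.4), we obtain

$$c_1\|u-p\|^2\le\phi(u,p)\le\phi(u,x_0)-\phi(p,x_0)\quad\forall u\in\Omega. \tag{3.6}$$

So $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $\Omega$. ∎

**Remark 3.1.** The closedness and convexity of $\Omega$, which are usually proved beforehand, follow from the argument. The second inequality in (3.6) is continuous and affine in $u$, so it extends to the closed convex hull of $\Omega$. Start the algorithm at any point $x_0$ of this hull and take $u=x_0$. Then $\phi(x_0,p)+\phi(p,x_0)\le0$, and therefore $x_0=p\in\Omega$.

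## 4. Conclusions

Under (A1)–(A4), the convergence of Algorithm 3.1 follows from two applications of the three-point inequality and the factorization (3.5), which is the only place where the upper bound on the step sizes is used. This proves [8, Theorem 3.1] for the same algorithm, mappings and step sizes, and shows that uniform smoothness of the space can be weakened to smoothness.
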